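# The Price of Long Modality Outages in Multimodal Online Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multimodal online federated learning (MMO-FL), an encoder is frozen whenever its sensor fails. The known regret bound has a linear term proportional to the missing rate. We determine the actual worst-case cost of freezing for smooth convex objectives and outages of arbitrary length. Suppose that at most $J$ modalities are missing at once, and that the run contains $N$ windows in which every modality appears. With step size $\eta$, gradient bias $\zeta$ and noise variance $\sigma^2$, the worst-case error has order

$$N^{-\alpha_J}+\frac1{\eta N}+(\zeta+\eta\sigma^2)^{2^{-J}},\qquad \alpha_1=1,\quad \alpha_{J+1}=2^{-J}\Big(1+\frac1{\alpha_J}\Big).$$

Our upper and lower bounds match up to constants and a logarithm in the variance term. On stationary streams, the best constant step size gives worst-case regret $\widetilde\Theta(TN^{-1/(2^J+1)})$. Sublinear regret is therefore possible at every missing rate, but each further simultaneous outage replaces the error floor by its square root. A simple change to the server removes this amplification.

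## I. Introduction

Sensors in the Internet of Things often fail for long stretches. A camera may be dark for a night while the microphone beside it keeps recording. A model trained online has to keep learning during such an outage.

Wang, Liu, Zhong, Chen, Liu and Zhang [1] formalized this setting as MMO-FL. Their algorithm updates the encoders of the available modalities and freezes the others. If a fraction $\beta$ of the modalities is always available, they obtain regret $O(\sqrt T+(1-\beta)T)$. They then propose class prototypes as substitutes for missing features, and find experimentally that coarse or stale prototypes still work.

Two questions remain. Does freezing cause linear regret even when the data distribution is stable? And how small must the gradient errors caused by substitution or drift be? We answer both through the duration and overlap of the outages. Our contributions are as follows.

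1. We prove an error bound that is independent of the dimension and of the outage lengths (Theorem 1). On stationary streams it gives sublinear regret whenever every outage lasts $o(T)$ rounds.
2. We prove that all three terms are necessary (Theorem 2). In particular, a schedule fixed in advance can turn zero-mean noise into a persistent error of order $(\eta\sigma^2)^{2^{-J}}$.
3. We deduce the optimally tuned regret exponent $1/(2^J+1)$, and the exact rate of block coordinate descent in arbitrary order (Corollaries 1 and 2).
4. We show that holding the model until every modality has reported restores the classical rates (Theorem 3).

Section II reviews earlier work. Sections III and IV describe the model and the algorithm. Section V states the results, Section VI gives the mitigation, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

### A. Online and Multimodal Federated Learning

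Online federated learning was studied in [2], and [1] extended it to missing modalities. The analysis in [1] allows arbitrary convex losses and charges for every missing gradient block. It cannot benefit from a stable data distribution.

Work on arbitrary client availability [3], [4] concerns missing summands of the objective, whereas an outage removes coordinates of the update. Work on missing covariates [5], [6] asks which losses and gradients can be estimated from incomplete records. We take the accuracy of such estimates as a parameter.

### B. Block Coordinate Descent

Cyclic block coordinate descent has error $O(1/N)$ after $N$ cycles [7]; see [8] for recent worst-case results. Hong, Wang, Razaviyayn and Luo [9] treat orders in which every block appears within $\tau$ steps. Their progress estimate gives $O(\tau/N)$ with exact gradients, which says nothing once $\tau$ reaches $\sqrt T$.

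Unrestricted orders are classical for products of projections. Amemiya and Ando [10] proved weak convergence by induction on the number of operators in use, and our upper bound borrows that organization. Norm convergence can fail [11], while quantitative results are available under regularity assumptions [12]. We know of no published sharp rate or error floor for block descent with unrestricted gaps.

### C. Inexact and Stochastic Gradients

Without outages, averaged stochastic gradient descent has error $O(1/(\eta T)+\zeta+\eta\sigma^2)$ by standard arguments [13]. We use the suffix comparison idea of Shamir and Zhang [14] and the shifted-point inequality of Devolder, Glineur and Nesterov [15]. Our lower bounds use fresh orthogonal directions, as in [16], and the interpolation construction of Taylor, Hendrickx and Glineur [17].

## III. System Model

| Symbol | Meaning |
|---|---|
| $K,\ M,\ T$ | Numbers of clients, modalities and rounds |
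| $S_t$ | Blocks available in round $t$ |
| $J$ | Largest number of modalities missing at once |
| $N,\ \tau$ | Number and length of windows |
| $\eta,\ \zeta,\ \sigma$ | Step size, bias level and noise level |

The model $\Theta=(\theta^0,\dots,\theta^M)$ has a head and $M$ encoders, each a block of arbitrary finite dimension. Write $P_S$ for the projection onto the blocks in $S$. Client $k$ has loss $F_{t,k}$ in round $t$, and $F_t=K^{-1}\sum_kF_{t,k}$.

The sets $S_t$ are arbitrary but fixed in advance. They are common to all clients, as in the experiments of [1]. Each contains the head and omits at most $J$ modalities, where $1\le J\le M-1$. A **window** is a run of consecutive rounds in which every block is available at least once.

We compare the stream with a reference objective $F$, which has a minimizer $\Theta^*$ and minimum $F^*$. For a radius $D$, the regret is

$$\mathrm{Reg}_T=\max_{\|\Theta-\Theta^*\|\le D}\ \mathbb E\sum_{t=1}^T\big[F_t(\Theta_t)-F_t(\Theta)\big].$$

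## IV. The Workflow of MMO-FL under Outages

Starting from a fixed $\Theta_1$, each round has three stages.

1. **Server: broadcast.** The clients receive $\Theta_t$.
2. **Client: local update.** Client $k$ returns $\Theta_t-\eta P_{S_t}\nabla F_{t,k}(\Theta_t)$. This is the masked gradient model of [1].
3. **Server: aggregation.** The returned models are averaged.

Let $\bar F_t$ be the conditional expectation of $F_t$ given the past. A round then reads

$$\Theta_{t+1}=\Theta_t-\eta P_{S_t}\big(\nabla F(\Theta_t)+a_t+\xi_t\big),\tag{1}$$

with bias $a_t=\nabla(\bar F_t-F)(\Theta_t)$ and noise $\xi_t=\nabla(F_t-\bar F_t)(\Theta_t)$.

Our upper bound uses only the size of $a_t$. Gradient errors from prototypes, quantization or stale features can therefore be added to it.

Local iterations can be handled in the same way. If the client losses are $L$-smooth with gradients bounded by $G$, then $E$ local steps of size $\eta/E$ give (1) with extra bias at most $\eta LG$. The lower bounds are stated for $E=1$.

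## V. Theoretical Analysis

**Assumption 1.** $F$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** $\|\nabla\bar F_t-\nabla F\|\le\zeta$ everywhere. The noise has conditional mean zero, and $\mathbb E\|\xi_t\|^2\le\sigma^2$.

**Assumption 3.** $\mathbb E\|\Theta_t-\Theta^*\|^2\le D^2$ for all $t$.

Assumption 3 is a mean-square version of the bounded-parameter assumption in [1]. A stationary stream has $\zeta=0$, however different the clients' distributions are.

We rescale so that $L=D=1$, and take $\eta\in(0,1]$ and $\zeta,\sigma\in[0,1]$. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $M$.

### A. Upper Bound

**Theorem 1.** *Suppose Assumptions 1–3 hold and rounds $1,\dots,T$ contain $N\ge1$ disjoint windows of any lengths. Put*

$$r=\zeta+\eta\sigma^2\log^2\frac e{\eta\sigma^2},$$

*with $r=\zeta$ if $\sigma=0$. Then*

$$\mathbb EF(\Theta_{T+1})-F^*\ \lesssim\ N^{-\alpha_J}+\frac1{\eta N}+r^{2^{-J}},\tag{2}$$

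*where $\alpha_1=1$ and $\alpha_{J+1}=2^{-J}(1+1/\alpha_J)$. If the windows have length $\tau$ and $T=N\tau$, then*

$$\frac{\mathrm{Reg}_T}{T}\ \lesssim\ N^{-\alpha_J}+\frac{\log(eN)}{\eta N}+r^{2^{-J}}.\tag{3}$$

*Proof.* See Appendix B. ∎

The fraction of rounds in which a modality is absent does not enter. One appearance per window is enough.

### B. Lower Bound

**Theorem 2.** *Fix $J,N,\eta,\zeta,\sigma$. For every sufficiently large $\tau$ there is an instance with convex losses and $N$ windows of length $\tau$, satisfying Assumptions 1–3, for which $T=N\tau$ and*

$$\min\Big\{\mathbb EF(\Theta_{T+1})-F^*,\ \frac{\mathrm{Reg}_T}T\Big\}\ \gtrsim\ \min\Big\{1,\ N^{-\alpha_J}+\frac1{\eta N}+(\zeta+\eta\sigma^2)^{2^{-J}}\Big\}.$$

*Proof.* See Appendix C. ∎

When $\sigma=0$, the worst-case final error is thus known up to constants, jointly in $N$, $\eta$ and $\zeta$. To guarantee accuracy $\varepsilon$, the bias must be $O(\varepsilon^{2^J})$, whatever the step size.

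### C. Consequences

**Corollary 1 (stationary streams).** *Let $\zeta=0$ and $\sigma=1$. The step size $\eta=N^{-2^J/(2^J+1)}$ gives*

$$\mathrm{Reg}_T\lesssim T\,N^{-1/(2^J+1)}\log(eN).$$

*For $\tau\ge\tau_0(N,M)$, every $\eta\in(0,1]$ has worst-case regret at least $cTN^{-1/(2^J+1)}$. Tuned MMO-FL has worst-case regret $o(T)$ if and only if $\tau=o(T)$.*

**Corollary 2 (arbitrary-order block descent).** *Run gradient descent with step $1/L$ on a smooth convex function, updating one of $n\ge2$ blocks at a time. Suppose the initial level set lies within distance $D$ of a minimizer. The worst-case error after $N$ windows is $\Theta_n(LD^2N^{-\alpha_{n-1}})$.*

*Proof.* See Appendix D. ∎

| $J$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Noiseless exponent $\alpha_J$ | 1 | 1 | 1/2 | 3/8 | 11/48 |
| Error-floor exponent | 1/2 | 1/4 | 1/8 | 1/16 | 1/32 |
| Tuned regret exponent | 1/3 | 1/5 | 1/9 | 1/17 | 1/33 |

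The cyclic rate $1/N$ survives arbitrary orders for two or three blocks and fails from four blocks on.

## VI. Hold-and-Release Mitigation Algorithm

The hard instances exploit the movement of the available encoders during an outage. The server can prevent that movement.

**Algorithm 1.** In each window:

1. Keep the broadcast model $y$ fixed.
2. Store each block of the averaged gradient the first time it is available.
3. At the end of the window, assemble these blocks into $\widehat G$. Replace $y$ by the projection of $y-\eta\widehat G$ onto the unit ball centered at $\Theta_1$.

**Theorem 3.** *Under Assumptions 1 and 2, with $\|\Theta_1-\Theta^*\|\le1$, $T=N\tau$ and $\eta\le1/2$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T/T\lesssim\frac1{\eta N}+\zeta+\eta\sigma^2.$$

*Proof.* This reduces to the standard analysis of [13]; see Appendix D. ∎

**Remark 1 (Separation).** On stationary streams, Algorithm 1 has tuned regret $O(TN^{-1/2})$ for every $J$. The slower exponents of Corollary 1 therefore come from the update rule.

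**Remark 2 (Cost).** The server stores one extra vector of the size of the model. The clients do no extra work.

## VII. Conclusion

We determined the worst-case error of MMO-FL under long outages, up to a logarithm in the variance term. The number of windows decides whether learning succeeds, and the number of simultaneous outages sets the exponents.

The lower bounds use long windows and high dimension, so better rates may hold when either is restricted. Client-specific outages and the remaining logarithm are not settled here.

## Appendix A. The Exponents

Define

$$b_0=b_1=2,\qquad b_j=1+2b_{j-2}\Big(1-\frac1{b_{j-1}}\Big).\tag{4}$$

Equivalently, $b_j-1=(b_{j-1}-1)\cdot2b_{j-2}/b_{j-1}$. Induction gives, for $j\ge1$,

$$b_{j-1}\le b_j\le2b_{j-1}-1,\qquad (b_j-1)b_{j-1}=2^j.\tag{5}$$

Hence $\alpha_J=1/(b_{J-1}-1)$. It follows that $\alpha_J\ge2^{-J}$, and that $\alpha_J\le1/2$ for $J\ge3$. For $1\le i<m$ we also have

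$$\frac{b_i}{b_{i-1}}\le2-\frac1{b_{m-1}}\le\frac1{b_{m-2}}+2-\frac2{b_{m-1}}=\frac{b_m}{b_{m-2}}.\tag{6}$$

From now on, $n=J+1$.

## Appendix B. Proof of Theorem 1

The proof measures how much the objective must fall for the gradient to move while some blocks are nearly frozen.

### 1) Passing to a Hilbert space

Put $\nu=\sigma\sqrt\eta$ and $\mu=\zeta+\nu$. We may assume $r>0$, by increasing $\zeta$ and taking a limit. We may also assume that $r$ is below any fixed constant, since the error never exceeds $1/2$. Then

$$\mu\log(e/r)\lesssim\sqrt r.\tag{7}$$

In this appendix, random vectors are elements of $L^2$, and all norms and inner products include the expectation. The noise $\xi_t$ is orthogonal to every vector determined before round $t$.

Define $e_1=0$ and $e_{t+1}=e_t+\eta P_{S_t}(\xi_t-e_t)$. By orthogonality and induction, each block of $e_t$ has norm at most $\nu$. Set

$$z_t=\Theta_t+e_t,\qquad f_t=\mathbb EF(z_t)-F^*,\qquad g_t=\nabla F(z_t),\qquad\hat g_t=\nabla F(\Theta_t).$$

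Then $z_{t+1}=z_t-\eta G_t$, where $G_t=P_{S_t}(\hat g_t+a_t+e_t)$. We have

$$\|g_t-\hat g_t\|\lesssim\nu,\qquad\|G_t-P_{S_t}g_t\|\lesssim\mu.$$

The quantities $\|z_t-\Theta^*\|$, $\|g_t\|$, $\|G_t\|$ and $f_t$ are all $O(1)$.

Smoothness gives $f_t-f_{t+1}\ge\frac\eta2\|P_{S_t}g_t\|^2-\frac\eta2\|G_t-P_{S_t}g_t\|^2$. Therefore

$$\eta\|G_t\|^2\le4(f_t-f_{t+1})+C\eta\mu^2.\tag{8}$$

For all $u,v$, smooth convexity gives

$$f_v\ge f_u+\langle g_u,z_v-z_u\rangle+\tfrac12\|g_v-g_u\|^2,\tag{9}$$

$$f_v\ge f_u+\langle\hat g_u,z_v-z_u\rangle+\tfrac12\|g_v-\hat g_u\|^2-C\nu^2.\tag{10}$$

For (10), expand around $\Theta_u$ and use $\mathbb EF(z_u)\le\mathbb EF(\Theta_u)+\langle\hat g_u,e_u\rangle+\frac12\|e_u\|^2$.

Finally, $\mathbb EF(\Theta_t)-F^*\le2f_t+\|e_t\|^2$. It suffices to bound $f_{T+1}$.

### 2) Intervals and idle blocks

An interval $I=[s,t]$ has points $s,\dots,t$ and rounds $s,\dots,t-1$. The **duration** of a set of rounds is $\eta$ times its size.

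We will choose a small constant $\kappa\le1/(M+2)$ and then a large constant $\Lambda$. Through the end of Lemma 3, all other constants are independent of these two. Put

$$r_1=r/\kappa,\qquad r_{j+1}=\sqrt{\Lambda r_j}.$$

We may assume $r_n\le1$, so that $r_1\le\dots\le r_n$.

A block is **active** in $I$ if its updates there have duration at least $\kappa$. Otherwise it is **idle**. Let $U$ and $V$ be the active and idle sets. The **level** of $I$ is $\max\{1,n-|V|\}$. Define

$$\operatorname{osc}=\max_If-\min_If,\qquad\delta=\max_{u,v\in I}\|g_u-g_v\|,$$

$$\gamma=\min_{u\in I}\|P_Ug_u\|,\qquad\mathcal E=\eta\sum_{u=s}^{t-1}\|P_VG_u\|^2.$$

A round is **exceptional** if it updates an idle block, and **regular** otherwise. Exceptional rounds have total duration at most $(M+1)\kappa<1$.

For a round $w$ of $I$, a set $S\subseteq S_w$, and $g\in\{g_u,\hat g_u:u\in I\}$, Young's inequality gives

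$$\big|\langle g,P_SG_w\rangle-\|P_SG_w\|^2\big|\le\tfrac12\|P_SG_w\|^2+C(\delta^2+r).\tag{11}$$

**Lemma 1.** *Every interval satisfies*

$$\delta^2\lesssim\operatorname{osc}+\mathcal E+\gamma+r_1,\qquad f_t-f_s+\tfrac18\mathcal E\le C\big(\kappa\operatorname{osc}+\|P_Ug_t\|+r_1\big).$$

*Proof.* Apply (9) at a point attaining $\gamma$, and split the inner product between $U$ and $V$. By (11),

$$\delta^2\lesssim\operatorname{osc}+\gamma+\mathcal E+\kappa(\delta^2+r).$$

For small $\kappa$ this gives the first claim. Applying (9) at $t$ gives

$$f_s-f_t\ge\tfrac12\mathcal E-C\|P_Ug_t\|-C\kappa(\delta^2+r).$$

Insert the first claim and absorb $C\kappa\mathcal E$. ∎

At level 1 the gradient terms can be removed. This is where zero-mean noise costs only about $\eta\sigma^2$.

**Lemma 2.** *Every interval of level 1 satisfies*

$$\delta^2\lesssim\operatorname{osc}+r_1,\qquad f_t-f_s+\tfrac18\mathcal E\le C(\kappa\operatorname{osc}+r_1).$$

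*Proof.* If $I$ has duration at most 2, sum (8) and use $\delta^2\le2\eta\sum_u\|G_u\|^2$. This proves both claims, even with $r$ in place of $r_1$.

Otherwise the regular rounds have duration greater than 1 and make up at least half of $I$. Since $|V|\ge J$, every regular round has $S_u=U$. Summing (8) shows that some regular round has $\|G_u\|^2\lesssim\operatorname{osc}+r$. Hence

$$\|P_U\hat g_u\|^2\lesssim\operatorname{osc}+r+\delta^2\qquad(u\in I).\tag{12}$$

Put

$$\mathcal E'=\eta\sum_{w\text{ exceptional}}\|G_w\|^2\ge\mathcal E,\qquad\Omega=\operatorname{osc}+\mathcal E'+r+\kappa\delta^2+\sqrt r\,\delta.$$

Note that $\Omega\lesssim1$. Let $p_u$ be the sum of $\Theta_{w+1}-\Theta_w$ over regular $w\in[s,u)$. For $v\le u$,

$$z_u-z_v=p_u-p_v-\eta\sum_{w\in[v,u)\text{ exceptional}}G_w+\varrho,\tag{13}$$

where $\varrho$ is the sum of the regular increments of $e$ in $[v,u)$.

The vector $\varrho$ is supported on $U$. It equals $e_u-e_v$ minus the exceptional increments, so orthogonality of the noise gives $\|\varrho\|\lesssim\nu$. In particular, $\|p_u\|\lesssim1$. Equations (10)–(13) give, for all $u,v\in I$,

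$$\tfrac12\|g_v-\hat g_u\|^2\le\langle\hat g_u,p_u-p_v\rangle+C\Omega.\tag{14}$$

Take $v\le a<a'$. The following sums run over the regular rounds of $[a,a')$, and $\ell$ is their duration. Expand $\|p_{u+1}-p_v\|^2$, use $\xi_u\perp p_u-p_v$, and bound the squared steps by (8). This gives

$$\|p_{a'}-p_v\|^2+2\eta\sum_u\langle\hat g_u,p_u-p_v\rangle\le\|p_a-p_v\|^2+C(\Omega+\ell\mu^2+\ell\zeta R),\tag{15}$$

where $R=\max_{a\le u\le a'}\|p_u-p_v\|\lesssim1$. For $a=v$, combining this with (14) yields

$$\|p_{a'}-p_v\|^2+\eta\sum_u\|g_v-\hat g_u\|^2\lesssim(\ell+1)\Omega.\tag{16}$$

*Movement of the gradient.* Keep $a=v$. If $\ell\le1$, the short case gives $\|g_v-g_{a'}\|^2\lesssim\Omega$.

Suppose $\ell>1$. The vector $\eta\sum_uP_U\hat g_u$ is within $\ell\zeta+\sqrt\ell\,\nu$ of $p_v-p_{a'}$. Moreover, $\|p_v-p_{a'}\|^2\lesssim\min\{1,\ell\Omega\}$. Together with (15), this gives

$$\eta\sum_u\langle\hat g_u,p_u-p_{a'}\rangle=\eta\sum_u\langle\hat g_u,p_u-p_v\rangle+\Big\langle\eta\sum_uP_U\hat g_u,\ p_v-p_{a'}\Big\rangle\le C\ell\Omega.$$

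By (14), $\eta\sum_u\|g_{a'}-\hat g_u\|^2\lesssim\ell\Omega$. Comparison with (16) again gives $\|g_v-g_{a'}\|^2\lesssim\Omega$. Absorbing the last two terms of $\Omega$, we conclude that

$$\delta^2\lesssim\Omega\lesssim\operatorname{osc}+\mathcal E'+r.\tag{17}$$

*Rise of the objective.* For a large constant $C_0$, define

$$\Psi_u=f_u+\eta\sum_{w\in[s,u)\text{ exceptional}}\big(\tfrac14\|G_w\|^2-C_0\Omega\big).$$

For $v\le u$, equations (10)–(13) and (17) give

$$\Psi_u-\Psi_v\le\langle\hat g_u,p_u-p_v\rangle+C\mu\sqrt\Omega.\tag{18}$$

Let $\psi_k$ be the minimum of $\Psi$ over the last $k$ regular rounds. Start with $k$ equal to the smaller of $\lceil1/(\eta r)\rceil$ and the number of regular rounds. Then

$$\psi_k\le f_s+C\sqrt{r\Omega}.$$

Indeed, if all regular rounds are included, apply (18) to $v=s$ and the first of them, where $p_u=p_s$. Otherwise average (18), with $v=s$, over the last $k$ and use (15).

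While $\ell=\eta k>1/\kappa$, we claim that

$$\psi_{\lceil k/2\rceil}\le\psi_k+C\big(\mu\sqrt\Omega+\Omega/\ell+\zeta\sqrt{\ell\Omega}\big).\tag{19}$$

Let $v$ attain $\psi_k$. There is nothing to prove if $v$ is among the last $\lceil k/2\rceil$ regular rounds. Otherwise sum (18) over regular $u\ge v$. Every term on the left is nonnegative, and $\lceil k/2\rceil$ of them are at least $\psi_{\lceil k/2\rceil}-\psi_k$. Bound the right side by (15), using $R\lesssim\sqrt{\ell\Omega}$ from (16). This proves (19).

There are $O(\log(e/r))$ halvings, and the last two errors in (19) sum geometrically. By (7), the total error is $O(\sqrt{r\Omega}+\kappa\Omega)=O(\kappa\Omega+r_1)$.

We reach a point $v$ with $\eta(t-v)\le1+1/\kappa$ and $\Psi_v\le f_s+C(\kappa\Omega+r_1)$. Summing (8) over $[v,t]$ now gives

$$f_t-f_s+\tfrac14\mathcal E'\le C(\kappa\Omega+r_1).$$

Both claims follow from (17), after absorbing $C\kappa\mathcal E'$. ∎

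### 3) Separating descent from error

Call an interval of level $j$ **flat** if $j=1$ or $\gamma\le r_j$. Let $\rho(I)=r_i$, where $i$ is the largest level of a flat subinterval. Put

$$\omega(I)=\operatorname{osc}(I)+\rho(I).$$

Both quantities increase under inclusion. By (8), every round $u$ of $I$ satisfies

$$f_{u+1}-f_u\le C\rho,\qquad\eta\|G_u\|^2+\|g_{u+1}-g_u\|^2\lesssim\omega.\tag{20}$$

An interval of level $j\ge2$ can be cut greedily into shortest consecutive intervals with the same active set, called **epochs**, and a remainder of lower level. Each epoch is an interval of lower level followed by one round. If the original interval is not flat, neither are its epochs.

**Lemma 3.** *For suitable $\kappa$ and $\Lambda$, every interval satisfies:*

- *(a) $f_t-f_s\le C(\kappa\omega+\rho)$.*
- *(b) $\mathcal E\lesssim\omega$.*
- *(c) Each active block $m$ has a point $u$ with $\|P_mg_u\|^2\lesssim\omega/\kappa$.*
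- *(d) If the interval is not flat, then $\rho\le\kappa\omega$.*
- *(e) If $\rho\le\kappa\omega$, then $\omega\le2(f_s-f_t)$.*

*Proof.* We use induction on the length. The constants in (a) and (b) may grow with the level, which is at most $n$. Single points are trivial.

For (c), take the shortest prefix in which $m$ is active. Before its last round, $m$ is idle. So (b) and (20) give $\eta\sum\|P_mG_u\|^2\lesssim\omega$ on this prefix. The updates of $m$ there have duration at least $\kappa$, which proves (c).

For (d), let $i$ be the largest level of a flat subinterval. Take a maximal flat subinterval $I_0$ of that level, and extend it by one round to $I_1\subseteq I$. By maximality, $I_1$ has higher level, so it is not flat.

Lemmas 1 and 2, part (b) for $I_0$, and (20) give $\delta(I_1)^2\lesssim\omega$. By (c),

$$\Lambda\rho=r_{i+1}^2\le\gamma(I_1)^2\lesssim\omega/\kappa.$$

Taking $\Lambda$ to be a large multiple of $\kappa^{-2}$ proves (d).

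For (e), use (a) on proper subintervals, together with (20). For small $\kappa$, no subinterval rises by more than $\omega/10$, while $\operatorname{osc}\ge9\omega/10$. The maximum therefore precedes the minimum, and $f_s-f_t\ge\operatorname{osc}-2\omega/10\ge\omega/2$.

At level 1, parts (a) and (b) follow from Lemma 2. Let the level be $j\ge2$.

If $I$ is not flat, (d) and (e) give (a). They also show that its epochs $I_i$ satisfy

$$\sum_i\omega(I_i)\le2\operatorname{osc}(I).\tag{21}$$

Blocks idle in $I$ are idle in every subinterval. Thus (b) at lower levels, (20) and (21) prove (b).

If $I$ is flat, let $u$ be its last point with $\|P_Ug_u\|\le r_j$. Apply Lemma 1 to $[s,u]$ and, if $u<t$, apply (20) to round $u$. The rest of $I$ has lower level or is not flat, so it is covered by the preceding cases. Adding these estimates proves (a) and (b).

The constants at level $j$ depend only on those at lower levels. The choice of $\kappa$ and $\Lambda$ is therefore not circular. ∎

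A subinterval of greatest rise has oscillation equal to that rise. For small $\kappa$, part (a) consequently gives

$$f_v-f_u\le Cr_n\qquad(u\le v).\tag{22}$$

Now fix $\kappa$ and $\Lambda$. Then $r_n\lesssim r^{2^{-J}}$. By Lemmas 1–3, every interval has $\delta^2\lesssim\omega+\gamma$, and every flat interval has $\delta^2\lesssim\omega$.

### 4) The cost of moving the gradient

**Lemma 4.**

- *(a) An interval of level $j$ satisfies $\delta^{b_j}\lesssim\omega$.*
- *(b) Let $U'$ contain all active blocks of $I$ and omit exactly $n-j$ blocks, where $j\ge2$. Suppose each $m\in U'$ is active or has a point with $\|P_mg_u\|\le\varepsilon$. Then*

$$\min_{u\in I}\|P_{U'}g_u\|\le\sqrt{M+1}\,\varepsilon+C\omega^{1/b_{j-2}}.$$

*Proof.* Part (a) for $j=1$ follows from Lemma 2. Let $j\ge2$ and assume (a) at lower levels.

For (b), call $u$ good for $m$ if $\|P_mg_u\|\le\varepsilon+C\sqrt{\omega(I)}$. By Lemma 3(c), a block has a good point in every subinterval where it is active.

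Take a minimal subinterval $[p,q]$ containing a good point for each block of $U'$. If $q-p\ge2$, one block is good only at $p$, and another only at $q$. Both are idle in $[p+1,q-1]$, which therefore has level at most $\max\{1,j-2\}$.

Induction, $b_0=b_1$, and (20) give $\delta([p,q])\lesssim\omega^{1/b_{j-2}}$. The same bound follows from (20) if $q-p\le1$. Evaluating all blocks at $p$ proves (b).

For (a), the case $\gamma\le\omega$ follows from $\delta^2\lesssim\omega+\gamma$. Otherwise $I$ is not flat and $\gamma\gtrsim\delta^2$. We may assume $\delta>0$. Part (b) with $\varepsilon=0$ shows that each epoch satisfies $\omega(I_i)\gtrsim\delta^{2b_{j-2}}$. By induction, (20) and (4),

$$\delta(I_i)\lesssim\omega(I_i)^{1/b_{j-1}}\lesssim\omega(I_i)\,\delta^{-2b_{j-2}(1-1/b_{j-1})}=\omega(I_i)\,\delta^{1-b_j}.$$

Sum using (21) and add the remainder. This gives $\delta\lesssim\omega\delta^{1-b_j}+\omega^{1/b_{j-1}}$. Whichever term dominates, $\delta^{b_j}\lesssim\omega$. ∎

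### 5) Counting windows

Write $b=b_{n-2}=1+1/\alpha_J$.

**Lemma 5.** *There is a constant $C_1$ such that an interval on which $\|g_u\|\ge\Gamma\ge C_1r_n$ throughout contains at most*

$$C\,\omega\cdot\big(\Gamma^{-b}+\eta^{-1}\Gamma^{-2}\big)$$

*disjoint windows.*

*Proof.* No subinterval of level $n$ is flat, so $\rho\le r_{n-1}\le\Gamma^2/C_1^2$.

Put $\varepsilon=\Gamma/(2\sqrt{M+1})$. Cut the interval greedily into shortest pieces $I_i$ in which every block is active or has a point with $\|P_mg_u\|\le\varepsilon$, followed by a remainder. A single point cannot be such a piece. Lemma 4(b) gives $\omega(I_i)\gtrsim\Gamma^b$.

If a piece is flat, Lemma 3(c) and $\delta(I_i)^2\lesssim\omega(I_i)$ give $\omega(I_i)\gtrsim\Gamma^2$. For large $C_1$, this implies $\rho(I_i)\le\kappa\omega(I_i)$. Pieces that are not flat satisfy the same inequality by Lemma 3(d).

Lemma 3(e) now gives $\sum_i\omega(I_i)\le2\omega$. So there are $O(\omega\Gamma^{-b})$ pieces, and at most that many windows contain the last round of a piece.

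Every other window lies in the remainder or in a piece with its last round removed. In such an interval $I'$, some block $m$ is idle and has $\|P_mg_u\|>\varepsilon$ throughout. Since $\mu\lesssim r_n$, each update of $m$ contributes at least $c\eta\Gamma^2$ to $\mathcal E(I')$.

Each window contains such an update. By Lemma 3(b), $I'$ holds $O(\omega(I')/(\eta\Gamma^2))$ windows. Summing finishes the proof. ∎

*Proof of Theorem 1.* Let $\phi=f_{T+1}$. We may assume that $\phi$ exceeds a large multiple of $r_n$. Let $t_i$ be the first point at which $f\le2^i\phi$.

By (22), $f\asymp\phi$ on $[t_0,T+1]$, and $f\asymp2^i\phi$ on each nonempty interval $[t_{i+1},t_i-1]$. These intervals contain all but $O(1/\phi)$ of the rounds.

Convexity gives $f_u\lesssim\|g_u\|$. Lemma 5 therefore applies with $\Gamma\asymp2^i\phi$ and $\omega\lesssim\Gamma$. Summing the geometric series gives

$$N\lesssim\phi^{1-b}+\frac1{\eta\phi},$$

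which proves (2).

Assumption 2 gives $\mathrm{Reg}_T\le\sum_t(\mathbb EF(\Theta_t)-F^*)+2\zeta T$. Bound the first window trivially, and apply (2) in each later round with the number of completed windows. This proves (3). ∎

## Appendix C. Proof of Theorem 2

It suffices to give one instance for each term. All clients receive the same loss.

### 1) The term $1/(\eta N)$

Take $F=\frac\lambda2(\theta^1)^2$ with $\lambda=\frac12\min\{1,1/(\eta N)\}$, and start at $\theta^1=1$. Make modality 1 available once per window. Then $\theta^1\ge(1-\eta\lambda)^N\ge1/2$ throughout, so the error is at least $\lambda/8$. This holds for every $\tau$.

### 2) From plans to instances

The other instances use $n$ modalities, exactly one of which is available at a time. The remaining blocks are always available and do not affect the loss.

A **plan** is a finite sequence of states. State $t$ has weights $w(t)\in[0,1]^n$ and a height $h_t$. Each state after the first is entered by updating one block $m_t$.

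Let $W(t;s)$ be the sum of $w_m(t)$ over the distinct blocks updated in going from the earlier of $s,t$ to the later. The plan is **valid with residual $\chi$** if its updates split into $N$ consecutive groups that each use every block, if $w_{m_t}(t)\le\chi$, and if

$$\tfrac12W(t;s)+h_s-h_t>c\|w(s)-w(t)\|^2\qquad(s\ne t),\tag{23}$$

$$c\|w(t)\|^2<h_t\le\tfrac12\|w(t)\|_1.\tag{24}$$

**Lemma 6.** *Suppose a valid plan has residual $\chi\le c'\max\{\zeta,\eta\sigma^2\}$, for a small constant $c'$. For all large $\tau$ there is an instance whose final error and average regret are at least $c''(\min_th_t-C\chi)$.*

*Proof.* Give each block a list of mutually orthogonal subspaces of dimension $T+1$. The block moves to its next subspace whenever the plan updates it. Let $O_t$ consist of the points $(v_1,\dots,v_n)$ in which each $v_m$ is a unit vector in its current subspace.

On $O_t$, prescribe the value $h_t$ and the gradient $(w_m(t)v_m)_m$. At the origin, prescribe value and gradient zero.

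Take $x\in O_t$ and $x'\in O_s$, with prescribed gradients $g,g'$. Then

$$A:=\langle g,x-x'\rangle=\sum_mw_m(t)\big(1-\langle v_m,v'_m\rangle\big)\ge W(t;s),$$

$$\|g-g'\|^2\le\|w(t)-w(s)\|^2+2A.$$

By (23) and (24), there is a constant $L_0$ such that all prescribed triples satisfy

$$h'\ge h+\langle g,x'-x\rangle+\frac1{2L_0}\|g'-g\|^2.\tag{25}$$

The inequality is strict for different states, and between a state and the origin.

Following [17], take the maximum over the prescribed triples

$$H(y)=\max_{(x,g,h)}\Big\{\langle x,y\rangle-h+\frac1{2L_0}\|y-g\|^2\Big\}.$$

This function is $1/L_0$-strongly convex. By (25), each triple attains the maximum at $y=g$, so $x\in\partial H(g)$. The conjugate $H^*$ is therefore convex, is $L_0$-smooth, and interpolates the data.

*Bias case: $\zeta\ge\eta\sigma^2$, or $\chi=0$.* Keep only one unit vector in each subspace, so that each $O_t$ is a point. There are now finitely many strict inequalities (25), independent of $T$. They survive subtracting $\frac\lambda2\|x\|^2$ from the data for some $\lambda\in(0,1]$. Interpolate the modified data and add this quadratic back to obtain $F$.

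*Noise case: otherwise.* Keep the full spheres, and put $F=H^*+\frac\lambda2\|x\|^2$ with $\lambda=\chi$. This function is invariant under orthogonal transformations of each subspace.

In both cases, also add half the squared distance to the ball of radius $\sqrt n$. This changes none of the data and bounds the initial level set by a constant.

The resulting $F$ is $\lambda$-strongly convex and $L_1$-smooth, where $L_1=L_0+2$. Its minimum is $F(0)=0$, and $F\ge h_t$ on $O_t$. On $O_t$, its gradient in block $m_t$ is $wv_{m_t}$ for some $w\in[0,2\chi]$.

Use the step $\eta'=\eta/L_1$. Give each group one window, divided as evenly as possible into one phase per update. In round $u$ of the phase leading to state $t$, make $m_t$ available and use the loss $F+\langle y_u,\cdot\rangle$, where

$$y_u=-wv_{m_t}\quad\text{(bias case)},\qquad y_u=\pm\sqrt{2w/\eta'-w^2}\ \mathbf e_u\quad\text{(noise case)}.$$

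The signs are independent and uniform, and $\mathbf e_u$ is the $u$th basis vector of the target subspace.

In the bias case, the update fixes the point $O_t$.

In the noise case, invariance makes each subspace component of $\nabla F(x)$ parallel to that of $x$. The iterate is thus orthogonal to $\mathbf e_u$, and we can choose a nearest point of $O_t$ that is also orthogonal to $\mathbf e_u$. The update maps that point into $O_t$, because

$$(1-\eta'w)^2+\eta'^2\|y_u\|^2=1.$$

Let $d$ be the distance of the updated block from its target. Let $d'$ be the corresponding distance for the other blocks, which is constant during the phase. Comparing with the nearest point of $O_t$ and using strong convexity gives, in both cases,

$$d_{\rm next}\le(1-\eta'\lambda)d+d'.\tag{26}$$

Now let $\tau\to\infty$ and apply (26) to the finitely many phases in turn. The iterate is within $o(1)$ of $O_t$ at the end of phase $t$, and during all but a vanishing fraction of that phase. Its norm stays below $\sqrt n+2$.

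Hence the final error and the average regret against the origin are at least $\min_th_t-C\chi-o(1)$. The bias is $O(\chi)$, or the variance is $O(\chi/\eta)$. Rescaling by constants gives $L=D=1$ and step $\eta$. ∎

### 3) The error floor

Let $\chi$ be a small constant times $\zeta+\eta\sigma^2$, which we may assume is positive. Put $\chi_m=\chi^{2^{1-m}}$, so that $\chi_{m-1}=\chi_m^2$. We may assume $\chi_n\le2/3$.

We build a **ladder of order $m$**: a sequence of states that updates all of the blocks $1,\dots,m$ and has these properties.

- It satisfies (23), has residual $\chi$, and has weights at most $\chi_m$.
- Its heights lie in $[0,H_m]$, start at $0$ and end at $H_m$, where $\chi_m/8\le H_m\le\chi_m/4$.
- Its first state has $w_1=\chi$, and its last update is of block 1.

Order 1 consists of two states with $w_1=\chi$ and heights $0$ and $\chi/4$.

For order $m$, write $H=H_{m-1}$. Take $k$ copies of the previous ladder, with $w_m=\chi_m$ throughout. Between consecutive copies insert a **handover** state, with $w_1=\chi_m$ and all other weights zero.

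Enter each handover by updating block $m$, and leave it by updating block 1. Let each of these two updates lower the height by $H/4$, shifting the copies accordingly. The final height is $H_m=(k+1)H/2$.

Choose the largest $k$ with $H_m\le\chi_m/4$. Since $H\le\chi_m/6$, we have $k\ge2$ and $H_m\ge\chi_m/8$.

Condition (23) is inherited within each copy. For all other pairs its right side is at most $cn\chi_m^2$. If $W(t;s)\ge\chi_m$, its left side is at least $\chi_m/4$. Only two cases remain.

- State $t$ is a handover and $s$ is its predecessor. Then $h_s-h_t=H/4$.
- State $t$ lies in a copy, and $s$ is the handover just before that copy. Let $s'$ be the copy's first state. Then $W(t;s)\ge W(t;s')$, $h_s=h_{s'}+H/4$, and $\frac12W(t;s')+h_{s'}-h_t\ge0$.

In both cases the left side is at least $H/4\ge\chi_m^2/32$. So (23) holds with $c=1/(64n)$.

At order $n$, instead use $N$ copies, each followed by a handover, and make both drops equal to $H/2$. All copies then start at the same height, which we set to $\chi_n/4$.

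The same check proves (23). All heights lie in $[\chi_n/4,\chi_n/2]$ and $\|w(t)\|_1\ge\chi_n$, so (24) holds. Lemma 6 gives a lower bound of order $\chi_n\asymp(\zeta+\eta\sigma^2)^{2^{-J}}$.

### 4) The term $N^{-\alpha_J}$

For $J\le2$, this term is covered by part 1. Let $J\ge3$, $\epsilon=N^{-\alpha_J}$ and $b=b_{n-2}$. Then $N\epsilon^b=\epsilon$.

We place colored marks on $[0,2N\epsilon]$. The multiples of $\epsilon$ receive the **top colors** $n$ and $n-1$ alternately. The segments between them are cells of order $n-2$.

A cell of order $m\ge2$ and length $g$ is cut by marks of color $m$ into cells of order $m-1$. Put

$$p=\frac{b_m}{b_{m-1}},\qquad q=\frac{2b_{m-2}}{b_{m-1}}=\frac{b_m-1}{b_{m-1}-1}\ge p\ge1.$$

Make two end cells of length $g^p/3$, and divide the rest into $\lceil g^{1-q}\rceil$ equal cells. The inner cells have length at most $g^q$, and every child has length in $[g^q/6,g^p]$.

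A cell of order 1 is cut at its midpoint, by a mark of color 1, into two cells of order 0.

The $b_{m-1}$th powers of the children's lengths sum to at most

$$2g^{pb_{m-1}}+2g^{1-q+qb_{m-1}}=4g^{b_m}.$$

Iterating gives

$$\sum_{Q\text{ of order }0}|Q|^2\lesssim N\epsilon^b=\epsilon.\tag{27}$$

The states are the marks from left to right. A mark is entered by updating its color. Let $w_m(t)$ be the distance from $t$ to the nearest mark of color $m$. The residual is zero, and

$$w_m\le\epsilon,\qquad w_n+w_{n-1}=\epsilon,\qquad\|w(s)-w(t)\|^2\le n\min\{|s-t|,\epsilon\}^2.\tag{28}$$

**Lemma 7.** *For distinct marks $s,t$, let $\overline W(t;s)$ be the sum of $w_m(t)$ over the colors in the closed segment between them. If both top colors occur there, then $\overline W\ge\epsilon$. Otherwise $\overline W\gtrsim|s-t|^2$.*

*Proof.* We first establish two facts.

- (i) If $z$ is an endpoint of a cell $Q$ of order $i\ge1$, then $w_i(z)\gtrsim|Q|^2$.
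- (ii) If $z$ has color $m\in[2,n-2]$ and was placed in the cell $Q$, then $w_{m-1}(z)\gtrsim|Q|^2$.

For $i\le k$, a cell of order $k$ and length $g$ has, at each end, a cell of order $i$ and length $\asymp g^{b_k/b_i}$. In both facts, the distance $w_i(z)$ is the length of the shortest cell of order $i-1$ adjacent to $z$.

If $z$ has a top color, then $w_i(z)\asymp\epsilon^{b/b_{i-1}}$ and $|Q|\asymp\epsilon^{b/b_i}$. So (i) follows from $b_i\le2b_{i-1}$.

Otherwise $z$ has color $m\le n-2$ and was placed in a cell of some length $g$. The bounds on the children give

$$w_i(z)\gtrsim g^{2b_{m-2}/b_{i-1}}\qquad(1\le i<m).$$

Taking $i=m-1$ proves (ii). The adjacent cells of order $i$ have length $O(g^{b_m/b_i})$, so (6) proves (i).

If both top colors occur in the segment, the lemma follows from (28). Otherwise let $m>i$ be the two largest colors there. They exist because consecutive marks have different colors.

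Suppose first that $m\le n-2$ and $i=m-1$. The segment lies in one cell $Q$ of order $m$. Let $z$ be a mark of color $m$ nearest to $t$. If $z\in Q$, then (ii) gives

$$w_m(t)+w_{m-1}(t)\ge w_{m-1}(z)\gtrsim|Q|^2.$$

If $z\notin Q$, an endpoint $y$ of $Q$ lies between $t$ and $z$. Then (i) gives $w_m(t)\ge w_m(y)\gtrsim|Q|^2$.

In all remaining cases the segment contains exactly one mark $z$ of color $m$, and $w_m(t)=|t-z|$. For a top color this holds because $|t-z|<\epsilon$. For any other color it holds because color $m-1$ is absent, so $t$ lies in the half nearest $z$ of an adjacent cell of order $m-1$.

The segment is contained in the cells of order $i$ adjacent to $z$. By (i),

$$w_m(t)+w_i(t)\ge w_i(z)\gtrsim|s-t|^2.\qquad∎$$

Define the heights by

$$h_t=\frac\epsilon4+c_1\sum_{Q\text{ of order }0,\ Q\subseteq[t,\,2N\epsilon]}|Q|^2.$$

For small $c_1$, equation (27) places them in $[\epsilon/4,\epsilon/2]$. Together with (28), this proves (24).

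If $s>t$, then $W(t;s)=\overline W(t;s)$, because the color of $t$ has weight zero at $t$. Also $h_t-h_s\le\min\{\epsilon/4,c_1|s-t|^2\}$. For small $c_1$, Lemma 7 and (28) prove (23).

If $s<t$, let $s^+$ be the mark after $s$. Then $h_s-h_t\ge c_1|s^+-s|^2$, while Lemma 7 gives $W(t;s)\gtrsim\min\{|t-s^+|,\epsilon\}^2$. Again (23) follows.

Each segment $(2k\epsilon,(2k+2)\epsilon]$ contains every color, so the plan is valid. Lemma 6 gives the lower bound $c\epsilon=cN^{-\alpha_J}$. This completes the proof of Theorem 2. ∎

## Appendix D. Remaining Proofs

*Corollary 1.* Substitute $\eta_*=N^{-2^J/(2^J+1)}$ into (3), using $\alpha_J\ge2^{-J}$.

For $\eta\le\eta_*$, the lower bound comes from part 1 of Appendix C. For $\eta\ge\eta_*$, use the plan of part 3 with $\chi=c\eta_*$. Estimate (26) is uniform over this range, so one $\tau_0$ suffices.

If $\tau=o(T)$, then $N\to\infty$ and the upper bound is $o(T)$. If $N$ stays bounded along a subsequence, part 1 gives linear regret along it. ∎

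*Corollary 2.* Appendix B uses only that at most $J$ blocks are missing, so it applies with $J=n-1$. Exact descent stays in the initial level set, which gives Assumption 3. For the lower bound, use parts 1 and 4 of Appendix C. In part 1, put the same quadratic on all $n$ blocks to bound the level set. In part 4, discard the unused blocks. ∎

*Theorem 3.* Let $y_i$ be the model in window $i$. At most $n$ rounds contribute to $\widehat G$. Hence $\widehat G=\nabla F(y_i)+a+\xi$, where $\|a\|\le\sqrt n\,\zeta$, $\mathbb E[\xi\mid y_i]=0$ and $\mathbb E\|\xi\|^2\le n\sigma^2$.

Smoothness, convexity and the projection inequality give

$$F(y_{i+1})-F^*\le\frac{\|y_i-\Theta^*\|^2-\|y_{i+1}-\Theta^*\|^2}{2\eta}-\frac{\|y_{i+1}-y_i\|^2}{4\eta}-\langle a+\xi,\,y_{i+1}-\Theta^*\rangle.$$

By Young's inequality, the last two terms have expectation at most $2\sqrt n\,\zeta+n\eta\sigma^2$. Sum over the windows, add the initial error, and multiply by $\tau$. Passing from $F$ to the losses $F_t$ costs $O(\zeta T)$. ∎
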